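# Primal Convergence Without Lagrange Multipliers for Separable and Locally Nonconical Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex program without a duality gap need not have a Lagrange multiplier, and then the standard convergence theory of primal-dual methods does not apply. We consider feasible finite-dimensional convex programs whose functions are separable, or real-valued and analytic, or more generally have locally nonconical epigraphs. For these programs, the primal iterates of the proximal method of multipliers, Douglas–Rachford splitting, the primal-dual hybrid gradient method, and ADMM (with injective constraint matrices) converge to an optimal solution if there is one, and tend to infinity otherwise. The usual fixed stepsizes are used, and no constraint qualification or boundedness is assumed. This follows from one theorem on sequences whose Kuhn–Tucker residual vanishes and whose primal step follows a subgradient of the Lagrangian. For this class of sequences, local nonconicality of a constraint set is also necessary. For feasible separable programs, a vanishing residual alone forces the objective values to converge to the optimal value.

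**Key words.** separable convex program, locally nonconical set, Lagrange multiplier, Douglas–Rachford splitting, ADMM, primal convergence.

## 1 Introduction

Consider the convex program

$$v_{\rm P}=\inf\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le 0,\quad i=1,\dots,m, \tag{P}$$

with proper convex lsc (lower semicontinuous) functions $f_i:\mathbb R^n\to(-\infty,\infty]$. Tseng [17] proved that a feasible program (P) has no duality gap if all $f_i$ are separable and $\operatorname{dom}f_0\subseteq\operatorname{dom}f_i$. His motivation was the solution of (P) by dual and primal-dual methods.

The convergence proofs for such methods, however, ask for more than a zero gap. They ask for a Lagrange multiplier. The separable program

$$\min\ x_1\quad\text{s.t.}\quad x_1^2+(x_2^+)^2\le0$$

has a half-line of optimal solutions and no multiplier. Suppose we apply to it Rockafellar's proximal method of multipliers [15], with stepsize $\tau>0$:

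$$\begin{aligned}x^k&=\arg\min_x\Big\{f_0(x)+\frac1{2\tau}\sum_{i=1}^m\big((\mu_i^{k-1}+\tau f_i(x))^+\big)^2+\frac1{2\tau}\|x-x^{k-1}\|^2\Big\},\\ \mu_i^k&=(\mu_i^{k-1}+\tau f_i(x^k))^+.\end{aligned}\tag{1}$$

The pairs $(x^k,\mu^k)$ are then unbounded, and the issue is whether $x^k$ still converges. The same issue arises for Douglas–Rachford splitting (DR), the alternating direction method of multipliers (ADMM), and the primal-dual hybrid gradient method (PDHG). The closest earlier results are the following.

**B1.** If an optimal solution and a multiplier exist, these methods converge [8, 10, 12, 15].

**B2.** For an infeasible problem, the primal DR iterates converge to a solution of the nearest feasible problem. This is proved by Bauschke and Moursi [7] under assumptions that include a solution and a multiplier for that problem.

**B3.** If the optimal value is finite and there is no duality gap, the objective values of DR have the optimal value as their lower limit and as their Cesàro limit. If the primal iterates happen to converge, their limit is optimal. This is due to Ryu, Liu, and Yin [16], who also treat ADMM.

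**B4.** For the augmented Lagrangian method, which has no proximal term and no splitting, the iterates approach the optimal solution set if $f_0,\dots,f_m$ have no common recession direction. This is due to Andrews, Carpentier, and Taylor [3].

A zero gap cannot replace the multiplier in B1. In Sec. 6 we give a solvable program in two variables, with no duality gap, on which the primal iterates of (1) tend to infinity. So the question left by Tseng's theorem is whether separability, which removes the gap, also makes the methods converge.

We show that it does, and we identify the geometric property responsible. It is local nonconicality, studied by Akemann, Shell, and Weaver [1] in connection with continuous selections. It holds for the epigraphs of separable convex functions and of real-valued analytic convex functions, and it is preserved by sums, maxima, and affine substitutions. It thus covers convex quadratic, convex polynomial, geometric, and entropy programs, and their mixtures. It fails for the second-order cone in $\mathbb R^3$, so general second-order cone and semidefinite programs are not covered.

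Under this property and feasibility, Thm. 1 shows that every primal-dual sequence of gradient type with vanishing residual converges in its primal part to an optimal solution, provided one exists. The rule for updating the multipliers plays no role, and the solution set may be unbounded. Thm. 2 deduces the convergence of PDHG, DR, ADMM, and (1). It includes infeasible problems whose least constraint violation is attained. Thm. 3 shows that Thm. 1 fails, for some linear objective and affine constraints, over every closed convex set that is not locally nonconical. Thm. 4 gives a stronger conclusion for separable programs, which also covers those with no optimal solution.

In what follows, $\alpha^+=\max\{0,\alpha\}$ and $\|\cdot\|$ is the Euclidean norm. For a convex set $C$, we write $\operatorname{ri}C$ for its relative interior, $\operatorname{par}C$ for the subspace parallel to its affine hull, $N_C(z)$ for its normal cone at $z$, and $\iota_C$ for its indicator function. $\Pi_S$ is the orthogonal projection onto a subspace $S$, and $\operatorname{prox}_f(z)=\arg\min_x\{f(x)+\frac12\|x-z\|^2\}$. The phrase "for $k\gg0$" means "for all sufficiently large $k$".

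## 2 Main Result

Let $\Phi:\mathbb R^n\times\mathbb R^m\to(-\infty,\infty]$ be proper convex lsc. Define

$$p(u)=\inf_x\Phi(x,u),\qquad v_{\rm P}=p(0),$$

$$F=\{x\mid\Phi(x,0)<\infty\},\qquad X=\{x\in F\mid \Phi(x,0)=v_{\rm P}\}.$$

When $F\ne\emptyset$, there is no duality gap if and only if $p$ is lsc at $0$. The program (P) corresponds to

$$\Phi(x,u)=\begin{cases}f_0(x)&\text{if }f_i(x)\le u_i,\ i=1,\dots,m,\\ \infty&\text{otherwise.}\end{cases}\tag{2}$$

We call $(x^k,u^k,s^k)$ a *stationary sequence* if

$$s^k\in\partial_x\Phi(x^k,u^k),\qquad u^k\to0,\qquad s^k\to0,$$

where $\partial_x\Phi(x,u)$ is the subdifferential of $\Phi(\cdot,u)$ at a point $x$ where it is finite. For (2), the inclusion holds whenever some $\mu^k\ge0$ satisfies

$$s^k\in\partial f_0(x^k)+\sum_i\mu_i^k\partial f_i(x^k),\qquad f_i(x^k)\le u_i^k,\qquad \mu_i^k\big(f_i(x^k)-u_i^k\big)=0 .$$

Thus $(u^k,s^k)$ is the residual in the Kuhn–Tucker conditions; compare [2]. Neither $x^k$ nor $\mu^k$ is assumed to be bounded.

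A stationary sequence is of *gradient type* if there are $\tau_k\ge0$ and $w^k\in\mathbb R^n$ with

$$w^k=w^{k-1}-\tau_ks^k,\qquad w^k-x^k\to0.\tag{3}$$

In (1) we have $w^k=x^k$. Allowing $w^k\neq x^k$ admits methods that evaluate the subgradient at a trial point.

Following [1], a closed convex set $C$ is *locally nonconical* (LNC) if, for all $y,z\in C$ and every sequence $z^k\to z$ in $C$,

$$z^k+\tfrac12(y-z)\in C\qquad\text{for }k\gg0.\tag{4}$$

We call a proper convex lsc function LNC if its epigraph is LNC.

**Theorem 1** *Assume that $\Phi$ is LNC and $F\ne\emptyset$.*

*(a) If $X\neq\emptyset$, then $p$ is lsc at $0$. Moreover, for every stationary sequence of gradient type, $x^k$ converges to a point of $X$ and $\Phi(x^k,u^k)\to v_{\rm P}$.*

*(b) If $X=\emptyset$, then $\|x^k\|\to\infty$ for every stationary sequence.*

**Proof.** We use the following lemma, which is proved in Sec. 3. It says that a nearly feasible point, however remote, can be slid parallel to the feasible set until it reaches a prescribed neighborhood.

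**Lemma 1** *Let $C$ be LNC and let $L$ be an affine set meeting $C$. Fix $z\in\operatorname{ri}(C\cap L)$, and put $S=\operatorname{par}(C\cap L)$ and $e(\xi)=(I-\Pi_S)(\xi-z)$. There is $\rho>0$ such that, for every $\epsilon>0$, some $\delta>0$ has the following property. If $\xi\in C$ and $\operatorname{dist}(\xi,L)\le\delta$, then*

$$\|e(\xi)\|\le\epsilon,\qquad z+e(\xi)+h\in C\quad\forall h\in S\text{ with }\|h\|\le\rho .$$

Let $E=\operatorname{epi}\Phi$ and $R=\Pi_{\operatorname{par}F}$. For a stationary sequence, write $\varphi_k=\Phi(x^k,u^k)$.

*Step 1: an upper bound on $\varphi_k$.* Fix $x\in F$ and $\epsilon>0$. Let $L=\{(x,u,t)\mid u=0\}$, so that $\operatorname{par}(E\cap L)=\operatorname{par}F\times\{0\}\times\mathbb R$. Choose $(\tilde x,0,\tilde t)\in\operatorname{ri}(E\cap L)$ with $\tilde t\le\Phi(x,0)+\epsilon/2$. Applying Lemma 1 to the points $(x^k,u^k,\varphi_k)$, we obtain

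$$(I-R)(x^k-x)=(I-R)(x^k-\tilde x)\to0,\tag{5}$$

and $\Phi\big(x^k-R(x^k-\tilde x),u^k\big)\le\tilde t$ for $k\gg0$. The subgradient inequality gives $\varphi_k\le\tilde t+\langle Rs^k,x^k-\tilde x\rangle$. Since $s^k\to0$,

$$\varphi_k\le\Phi(x,0)+\epsilon+\langle Rs^k,x^k-x\rangle\qquad\text{for }k\gg0.\tag{6}$$

Hence $\limsup\varphi_k\le v_{\rm P}$ along any subsequence on which $x^k$ is bounded. As $\Phi$ is lsc, every cluster point of $\{x^k\}$ lies in $X$. This proves (b).

*Step 2: no duality gap.* From now on, let $X\ne\emptyset$. After a translation, $0\in\operatorname{ri}X$ and $v_{\rm P}=0$. Let $Q=\Pi_{\operatorname{par}X}$. Apply Lemma 1 with $L=\{(x,u,t)\mid u=0,\ t=0\}$, for which $E\cap L=X\times\{0\}\times\{0\}$. We obtain $\rho,\delta>0$ such that every $(x,u,t)\in E$ with $\|u\|\le\delta$ and $|t|\le\delta$ satisfies

$$\|(I-Q)x\|\le\tfrac12,\qquad\Phi\big((I-Q)x+h,u\big)\le t\quad\forall h\in\operatorname{par}X\text{ with }\|h\|\le\rho.\tag{7}$$

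Suppose $p$ is not lsc at $0$. Then there are $\gamma>0$ and points $(\hat x^j,\hat u^j,-\gamma)\in E$ with $\hat u^j\to0$. Scaling these points toward $0\in E$, we may assume $\gamma\le\delta$. By (7), the points $((I-Q)\hat x^j,\hat u^j,-\gamma)$ are bounded and lie in $E$ for $j\gg0$. A cluster point gives $v_{\rm P}\le-\gamma$, a contradiction. So $p$ is lsc at $0$, and every stationary sequence has

$$\liminf_{k\to\infty}\varphi_k\ge0.\tag{8}$$

*Step 3: $x^k$ is bounded.* Now assume (3). Since $X\subseteq F$, the map $R-Q$ is an orthogonal projection. Let $B$ be the closed unit ball of its range, and define

$$V(w)=\tfrac12\operatorname{dist}(Rw,B)^2 .$$

This function is convex and differentiable, with $\nabla V(w)=Rw-b(w)$, where $b(w)$ is the point of $B$ nearest to $Rw$. We claim that

$$\langle\nabla V(w^k),s^k\rangle\ge0\qquad\text{for }k\gg0.\tag{9}$$

Case (i): $\varphi_k>\delta$. By (6) with $x=0$ and $\epsilon=\delta/2$, we have $\langle Rs^k,x^k\rangle\ge\delta/2$ for all large such $k$. Therefore

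$$\langle\nabla V(w^k),s^k\rangle\ge\delta/2-\|s^k\|\big(\|w^k-x^k\|+1\big),$$

which is positive for $k\gg0$.

Case (ii): $\varphi_k\le\delta$. By (8), we may apply (7) to $(x^k,u^k,\varphi_k)$ for all large such $k$. The subgradient inequality yields $\langle s^k,h-Qx^k\rangle\le0$ for every $h$ in (7), so $\langle Qs^k,x^k\rangle\ge\rho\|Qs^k\|$. Since $w^k-x^k\to0$, for $k\gg0$ we get

$$\langle Qs^k,w^k\rangle\ge\tfrac\rho2\|Qs^k\|,\qquad\|(I-Q)w^k\|\le1.\tag{10}$$

The second inequality implies $b(w^k)=(R-Q)w^k$, that is, $\nabla V(w^k)=Qw^k$. The first then gives (9).

By convexity, (3), and (9),

$$V(w^{k-1})\ge V(w^k)+\tau_k\langle\nabla V(w^k),s^k\rangle\ge V(w^k)\qquad\text{for }k\gg0.$$

Thus $Rw^k$ is bounded. By (3) and (5), so is $x^k$.

*Step 4: $x^k$ converges.* Step 1 and (8) now give $\varphi_k\to0$. Lemma 1, applied as in Step 2, then shows that $(I-Q)x^k\to0$. Also, Case (ii) holds for all $k\gg0$, so (3) and (10) give

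$$\|Qw^{k-1}\|^2\ge\|Qw^k\|^2+2\tau_k\langle Qs^k,w^k\rangle\ge\|Qw^k\|^2+\rho\|Qw^k-Qw^{k-1}\|.$$

Summing, we find $\sum_k\|Qw^k-Qw^{k-1}\|<\infty$. Hence $Qw^k$ converges, and so does $x^k$. By Step 1, the limit lies in $X$. ∎

The next lemma, proved in Sec. 4, describes the scope of Thm. 1. Recall from [14] that a convex function is *faithfully convex* if it is finite and affine on a whole line whenever it is so on a nontrivial segment of that line.

**Lemma 2**

*(a) Affine sets, and closed convex subsets of $\mathbb R$ or $\mathbb R^2$, are LNC.*

*(b) Finite products, finite intersections, and affine preimages of LNC sets are LNC. So are their affine images, when closed.*

*(c) A proper convex lsc function with open domain is LNC if it is faithfully convex, and in particular if it is strictly convex or real analytic on its domain.*

*(d) Finite sums, finite maxima, and affine substitutions of LNC functions are LNC, when proper. Separable proper convex lsc functions are LNC. If $f_0,\dots,f_m$ are LNC and their domains intersect, then (2) is LNC.*

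**Note 1:** Two ingredients of the proof have precedents. Splitting a nearly feasible point into a part parallel to the feasible set and a vanishing orthogonal part comes from the proof of [17, Thm. 2]. Step 4 adapts the classical argument that a sequence has finite length if it is Fejér monotone with respect to a ball [6, Ch. 5]. A condition close to (4), called tubularity, was used by Champion [9] to study penalty trajectories.

**Note 2:** Thm. 1 also holds for (2) when $f_0,\dots,f_m$ are real-valued and weakly analytic in the sense of [17], although such functions need not be LNC. Indeed, the proof of Lemma 1 uses (4) only for $z\in\operatorname{ri}(C\cap L)$ and $y\in C\cap L$. Take $C=E$ and either of the two sets $L$ above, and consider one of the inequalities defining $E$. If it is strict at $z$, it is strict near $\frac12(y+z)$. If it is tight at $z$, it is tight on all of $E\cap L$, and its right-hand side is constant there. By weak analyticity and [13, Thm. 8.6], the inequality is then unaffected by translation along $y-z$. In both cases it holds at $z^k+\frac12(y-z)$ for $k\gg0$.

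## 3 Proof of Lemma 1

Since $z\in\operatorname{ri}(C\cap L)$, there are finitely many $y\in C\cap L$ such that the convex hull of the vectors $\frac12(y-z)$ contains a ball $\{h\in S\mid\|h\|\le\rho\}$ with $\rho>0$. By (4) for these $y$ and convexity, there is $\eta>0$ such that

$$\xi\in C,\quad\|\xi-z\|\le\eta,\quad h\in S,\quad\|h\|\le\rho\quad\Longrightarrow\quad\xi+h\in C.\tag{11}$$

We next remove the restriction on the component of $\xi-z$ in $S$. We claim that

$$\xi\in C,\quad\|e(\xi)\|\le\eta/2\quad\Longrightarrow\quad z+e(\xi)\in C.\tag{12}$$

Write $\xi=z+d+e$ with $d\in S$ and $e=e(\xi)$. As $C$ is closed, there is a largest $t\in[0,1]$ with $z+te\in C$. Suppose $t<1$. For small $\theta>0$, the point

$$(1-\theta)(z+te)+\theta\xi=z+\theta d+\big(t+\theta(1-t)\big)e$$

lies in $C$ within distance $\eta$ of $z$, and $\|\theta d\|\le\rho$. By (11) with $h=-\theta d$, we have $z+(t+\theta(1-t))e\in C$. This contradicts the choice of $t$ and proves (12).

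It suffices to treat $0<\epsilon\le\eta/2$. Suppose there are $\xi^k\in C$ with $\operatorname{dist}(\xi^k,L)\to0$ and $\|e(\xi^k)\|>\epsilon$. Moving $\xi^k$ toward $z$, we can arrange that $\|e(\xi^k)\|=\epsilon$. By (12), $z+e(\xi^k)\in C$. Since $S\subseteq\operatorname{par}L$, the distance from this point to $L$ equals $\operatorname{dist}(\xi^k,L)$. Any cluster point therefore has the form $z+e\in C\cap L$ with $e\perp S$ and $\|e\|=\epsilon$. This contradicts the definition of $S$.

So there is $\delta>0$ such that $\|e(\xi)\|\le\epsilon$ whenever $\xi\in C$ and $\operatorname{dist}(\xi,L)\le\delta$. For such $\xi$, (12) followed by (11) gives $z+e(\xi)+h\in C$. ∎

## 4 Proof of Lemma 2

Condition (4) is trivial if $y=z$, so we assume $y\ne z$. The points in (4) converge to the midpoint $\frac12(y+z)$.

(a) Affine sets and intervals clearly satisfy (4). Let $C\subseteq\mathbb R^2$, and let $\ell$ be the line through $y$ and $z$. If $z^k\in\ell$ and $k\gg0$, the point in (4) lies between $y$ and $z$. If $C$ has a point strictly on one side of $\ell$, then it contains a triangle on that side with base $[y,z]$, and hence a half-disc centered at the midpoint. The point in (4) lies on the same side of $\ell$ as $z^k$, so it belongs to such a half-disc for $k\gg0$.

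(b) The first three assertions follow directly from (4). Let $A$ be affine, let $C$ be LNC, and suppose $z^k\to z$ in $A(C)$. Write $z^k=A\xi^k$ with $\xi^k\in C$, and let $L=A^{-1}(z)$. Then $\operatorname{dist}(\xi^k,L)\to0$. By Lemma 1 at a point $\zeta\in\operatorname{ri}(C\cap L)$, the points $\zeta^k=\zeta+e(\xi^k)$ lie in $C$ for $k\gg0$ and converge to $\zeta$. They satisfy $A\zeta^k=z^k$. Given $y=A\xi$ with $\xi\in C$, we have $\zeta^k+\frac12(\xi-\zeta)\in C$ for $k\gg0$. Applying $A$ gives (4).

(c) Let $y,z\in\operatorname{epi}f$. If their midpoint lies strictly above the graph, it is an interior point of $\operatorname{epi}f$, and (4) holds. Otherwise the whole segment $[y,z]$ lies on the graph. By faithful convexity, so does the line through $y$ and $z$. Then $\operatorname{epi}f$ is invariant under translation along this line [13, Thm. 8.3], and (4) holds again.

A strictly convex function is trivially faithfully convex. If an analytic $f$ is affine on a segment of a line $\ell$, it is affine on the open interval $\ell\cap\operatorname{dom}f$. A finite endpoint of this interval would belong to $\operatorname{dom}f$ by lower semicontinuity. Hence the interval is all of $\ell$.

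(d) The epigraph of $f+g$ is closed, and it is a linear image of an affine section of $\operatorname{epi}f\times\operatorname{epi}g$. Maxima and affine substitutions correspond to intersections and preimages of epigraphs. So (b) applies to all three operations. A separable function is a sum of univariate functions of coordinates, and these are LNC by (a). Finally, the epigraph of (2) is an intersection of linear preimages of the sets $\operatorname{epi}f_i$. ∎

## 5 Splitting Methods

Let $f$ and $g$ be proper convex lsc functions on $\mathbb R^n$ and $\mathbb R^m$, and let $K\in\mathbb R^{m\times n}$. For minimizing $f(x)+g(Kx)$, PDHG [8] starts from any $(x^0,y^0)$ and computes

$$x^k=\operatorname{prox}_{\tau f}(x^{k-1}-\tau K^Ty^{k-1}),\qquad y^k=\operatorname{prox}_{\sigma g^*}\big(y^{k-1}+\sigma K(2x^k-x^{k-1})\big),\tag{13}$$

where $g^*$ is the conjugate of $g$. The accompanying argument of $g$ is

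$$r^k=(y^{k-1}-y^k)/\sigma+K(2x^k-x^{k-1}),$$

which satisfies $y^k\in\partial g(r^k)$.

**Theorem 2** *Assume that $f$ and $g$ are LNC, $\tau,\sigma>0$, and $\tau\sigma\|K\|^2\le1$. Assume that $\operatorname{dom}g-K\operatorname{dom}f$ has a point $\bar u$ of least norm; for a feasible problem, $\bar u=0$. Let $\bar X$ be the set of minimizers of $f(x)+g(Kx+\bar u)$. Then $r^k-Kx^k$ is bounded, and the following hold.*

*(a) If $\bar X\ne\emptyset$, then $x^k\to x^*$ for some $x^*\in\bar X$. Moreover, $r^k\to Kx^*+\bar u$ and $f(x^k)+g(r^k)\to f(x^*)+g(Kx^*+\bar u)$.*

*(b) If $\bar X=\emptyset$, then $\|x^k\|\to\infty$.*

**Proof.** The function $\Phi(x,u)=f(x)+g(Kx+u)$ is LNC by Lemma 2. As in [11], we view (13) as a proximal point iteration with the positive semidefinite matrix

$$M=\begin{pmatrix}I/\tau&-K^T\\-K&I/\sigma\end{pmatrix}.$$

Put $z^k=(x^k,y^k)$ and $(q^k,u^k)=M(z^{k-1}-z^k)$. Then (13) gives

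$$q^k-K^Ty^k=\frac{x^{k-1}-x^k}{\tau}-K^Ty^{k-1}\in\partial f(x^k),\qquad u^k=r^k-Kx^k.\tag{14}$$

Hence $(q^k,y^k)\in\partial\Phi(x^k,u^k)$. Since $\partial\Phi$ is monotone, one step of (13) induces a well-defined firmly nonexpansive map $M^{1/2}z^{k-1}\mapsto M^{1/2}z^k$ on the range of $M$. The successive differences of the iterates of a firmly nonexpansive map converge, whether or not it has a fixed point [5, Cor. 2.3], [16, Thm. 3]. So, with $\bar d=(0,\sigma\bar u)$, the limit

$$\eta=\lim_{k\to\infty}M^{1/2}(z^{k-1}-z^k-\bar d)$$

exists. In particular, $u^k$ is bounded.

Write $\bar u=\bar r-K\bar x$ with $\bar x\in\operatorname{dom}f$ and $\bar r\in\operatorname{dom}g$. Because $\bar u$ has least norm,

$$\alpha_k=\langle\bar u,r^k-\bar r\rangle\ge0,\qquad\beta_k=\langle\bar u,K(\bar x-x^k)\rangle\ge0,\qquad\alpha_k+\beta_k=\langle\bar u,u^k-\bar u\rangle.$$

Let $\bar z^k=(\bar x,0)-k\bar d$. Using $M\bar d=(-\sigma K^T\bar u,\bar u)$ and the subgradient inequality, we find for $k\ge1$ that

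$$\begin{aligned}\langle M(z^{k-1}-z^k-\bar d),z^k-\bar z^k\rangle&=\langle q^k,x^k-\bar x\rangle+\langle y^k,u^k-\bar u\rangle-\sigma\beta_k+k\sigma(\alpha_k+\beta_k)\\&\ge\Phi(x^k,u^k)-\Phi(\bar x,\bar u).\end{aligned}$$

Since $M^{1/2}(z^k-\bar z^k)/k\to-\eta$, the left side equals $-k\|\eta\|^2+o(k)$.

Case (i): $\eta\ne0$. Then $\Phi(x^k,u^k)\to-\infty$. As $\Phi$ has an affine minorant and $u^k$ is bounded, $\|x^k\|\to\infty$. Moreover, $\bar X=\emptyset$. Otherwise Thm. 1(a), applied to $\Phi(\cdot,\bar u+\cdot)$, would make $p$ finite and lsc at $\bar u$. Then $p$ would have an affine minorant, and $\Phi(x^k,u^k)\ge p(u^k)$ would be bounded below.

Case (ii): $\eta=0$. Then $u^k\to\bar u$, $q^k\to-\sigma K^T\bar u$, and $\beta_k\to0$. Put $s^k=(x^{k-1}-x^k)/\tau$. By (14), $q^k-K^Ty^k\in\partial f(x^k)$ and $s^{k+1}-K^Ty^k\in\partial f(x^{k+1})$. Monotonicity of $\partial f$ yields

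$$\|s^{k+1}\|^2\le\langle q^k,s^{k+1}\rangle=\langle q^k+\sigma K^T\bar u,s^{k+1}\rangle-\frac\sigma\tau(\beta_{k+1}-\beta_k).$$

It follows that $s^k\to0$. Now let $\tilde u^k=r^{k-1}-Kx^k=u^{k-1}+\tau Ks^k$, so that $\tilde u^k\to\bar u$. By (14) and $y^{k-1}\in\partial g(r^{k-1})$, we have $s^k\in\partial_x\Phi(x^k,\tilde u^k)$.

Thus $(x^k,\tilde u^k-\bar u,s^k)$ is a stationary sequence of gradient type for $\Phi(\cdot,\bar u+\cdot)$, with $w^k=x^k$. Thm. 1 gives the assertions about $x^k$, and hence about $r^k$. In (a), it also shows that $f(x^k)+g(r^{k-1})$ tends to $f(x^*)+g(Kx^*+\bar u)$. Since $f$ and $g$ are lsc, the two terms converge separately, which proves the last assertion of (a). ∎

**Corollary 1** *Apply one of the following methods, with a fixed $\tau>0$, to a feasible problem whose functions are all LNC:*

*(a) DR, for minimizing $f+g$;*

*(b) ADMM, for minimizing $h_1(x_1)+h_2(x_2)$ subject to $A_1x_1+A_2x_2=b$, with $A_1$ and $A_2$ injective;*

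*(c) the proximal method of multipliers (1), for (P).*

*Then the primal iterates converge to an optimal solution if one exists, and tend to infinity in norm otherwise.*

**Proof.** We use the standard reductions. Take $K=I$ and $\sigma=1/\tau$ in (13), and put $\zeta^k=x^k-\tau y^k$. This gives DR:

$$x^k=\operatorname{prox}_{\tau f}(\zeta^{k-1}),\qquad r^k=\operatorname{prox}_{\tau g}(2x^k-\zeta^{k-1}),\qquad\zeta^k=\zeta^{k-1}+r^k-x^k.$$

So (a) follows from Thm. 2. With $\lambda^k=(\zeta^{k-1}-x^k)/\tau$, the same iteration reads

$$r^k=\operatorname{prox}_{\tau g}(x^k-\tau\lambda^k),\qquad x^{k+1}=\operatorname{prox}_{\tau f}(r^k+\tau\lambda^k),\qquad\lambda^{k+1}=\lambda^k+(r^k-x^{k+1})/\tau.$$

After its first iteration, ADMM has this form in the variables $r=A_1x_1$ and $x=b-A_2x_2$. Here $\operatorname{epi}g$ and $\operatorname{epi}f$ are injective affine images of $\operatorname{epi}h_1$ and $\operatorname{epi}h_2$, so they are closed and LNC. This proves (b).

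For (c), let $\Phi$ be given by (2). Apply DR to $f(x,v)=\Phi(x,v/\tau)$ and $g=\iota_{\mathbb R^n\times\{0\}}$. Its iterates are $\zeta^k=(x^k,-\mu^k)$, with $(x^k,\mu^k)$ as in (1), and $\operatorname{prox}_{\tau f}(\zeta^{k-1})=(x^k,\mu^k-\mu^{k-1})$. The last component is bounded by Thm. 2, so (c) follows from (a). ∎

## 6 Necessity

By Lemma 2, Thm. 1 applies to every feasible program with a linear objective and affine constraints over an LNC set. No other closed convex set has this property.

**Theorem 3** *Let $C\subseteq\mathbb R\times\mathbb R^m$ be closed, convex, and not LNC. After an invertible affine change of coordinates, the program defined by*

$$\Phi(x,u)=-x+\iota_C(x,u)$$

*has a unique optimal solution, and it has a stationary sequence of gradient type for which $x^k$ converges to a nonoptimal point. One can take $w^k=x^k$ and $\tau_k=1$, and there are multipliers $y^k$ with $(s^k,y^k)\in\partial\Phi(x^k,u^k)$.*

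**Proof.** There are $y\ne z$ in $C$ and $z^k\to z$ in $C$ such that the inclusion in (4) fails for every $k$. Since $C$ is closed, a small perturbation lets us assume $z^k\in\operatorname{ri}C$. Choose coordinates with $z=(0,0)$ and $y=(2,0)$, and write $z^k=(a_k,u^k)$.

Then $(a_k+1,u^k)\notin C$, so

$$x^k=\max\{x\mid(x,u^k)\in C\}$$

exists and lies in $[a_k,a_k+1)$. In particular, $(1,0)$ is not a recession direction of $C$. Hence $X=\{b\}$ for some finite $b\ge2$.

Passing to a subsequence, we may assume that $x^k$ converges to a point of $[0,1]$, and that $s^k=x^{k-1}-x^k$ satisfies $|s^k|\le1$. Since $\partial_x\Phi(x^k,u^k)\supseteq[-1,\infty)$, this is the required sequence. The line $\mathbb R\times\{u^k\}$ meets $\operatorname{ri}C$, so the sum rule [13, Thm. 23.8] supplies $y^k$. ∎

**Note 3:** Thm. 3 concerns the whole class of sequences of gradient type. It does not say that each particular method fails on each set that is not LNC. However, (1), and hence DR, can fail on a solvable program with no gap. Let $\omega(t)=\sqrt{t/(1+t)}$ and consider

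$$\min\ f_0(x)=-\omega(x_1)\sqrt{x_2}+\iota_{\mathbb R^2_+}(x)\quad\text{s.t.}\quad x_2\le0 .$$

On $\mathbb R^2_+$, the function $-f_0$ is the geometric mean of two nonnegative concave functions, so $f_0$ is convex. We have $X=[0,\infty)\times\{0\}$. Also, $p(u)=-\sqrt u$ for $u\ge0$ and $p(u)=\infty$ for $u<0$, so there is no gap.

Run (1) with $\tau=1$, $x^0=(1,0)$, and $\mu^0=0$. Inductively, $x_1^k\ge1$ and $x_2^k>0$ for $k\ge1$, and

$$\mu^k=\sum_{j=1}^kx_2^j,\qquad x_1^k-x_1^{k-1}=\omega'(x_1^k)\sqrt{x_2^k},\qquad\frac{\omega(x_1^k)}{2\sqrt{x_2^k}}=\mu^k+x_2^k-x_2^{k-1}.$$

The last right-hand side lies between $2x_2^k$ and $2\mu^k$, while $1/\sqrt2\le\omega(x_1^k)\le1$. This gives, in turn, $x_2^k\le1$, $\mu^k\le k$, and $\sqrt{x_2^k}\ge1/(6k)$. As $\omega'$ is positive and continuous on $[1,\infty)$, it follows that $x_1^k\to\infty$.

## 7 Separable Functions

For separable programs, the objective values converge without (3) and without the existence of an optimal solution. Say that a proper convex lsc function has a *planar lift* if its epigraph is a linear image of $C\cap L_0$, where $L_0$ is affine and $C$ is a finite product of closed convex subsets of $\mathbb R^2$.

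If $f_i(x)=\sum_jf_{ij}(x_j)$ for $i=0,\dots,m$, then (2) has a planar lift. To see this, take $C=\prod_{i,j}\operatorname{epi}f_{ij}$, with coordinates $(x_{ij},t_{ij})$. Let $L_0$ impose $x_{ij}=x_{0j}$, and set $x_j=x_{0j}$, $u_i=\sum_jt_{ij}$, and $t=\sum_jt_{0j}$. Likewise, $f(x)+g(Kx+u)$ has a planar lift if $f$ and $g$ do, since its epigraph is a linear image of $\operatorname{epi}f\times\operatorname{epi}g$.

**Theorem 4** *Assume that $\Phi$ has a planar lift and $F\ne\emptyset$. Then every stationary sequence satisfies $\Phi(x^k,u^k)\to v_{\rm P}$, where $v_{\rm P}=-\infty$ is allowed. If $X\ne\emptyset$, it also satisfies $\operatorname{dist}(x^k,X)\to0$.*

The proof rests on the following lemma.

**Lemma 3** *Let $C=\prod_jC_j$ be a finite product of closed convex subsets of $\mathbb R^2$, and let $L$ be affine with $G=C\cap L\neq\emptyset$. Let $\xi^k\in C$ satisfy $\operatorname{dist}(\xi^k,L)\to0$.*

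*(a) $\operatorname{dist}(\xi^k,G)\to0$.*

*(b) If $\nu^k\in N_C(\xi^k)$ and $\Pi_{\operatorname{par}L}(\nu^k-c)\to0$, then $\langle c,\xi^k\rangle\to\sup_{y\in G}\langle c,y\rangle$.*

**Proof.** Fix $z\in\operatorname{ri}G$. Let $D_j$ be the face of $C_j$ with $z_j\in\operatorname{ri}D_j$, and put $D=\prod_jD_j$, $W=\operatorname{par}D$, and $S=\operatorname{par}G$. Then $G\subseteq D$ and $S\subseteq W$. By Lemmas 1 and 2,

$$\operatorname{dist}(\xi^k,z+S)\to0.\tag{15}$$

We first prove that any normals $\nu^k\in N_C(\xi^k)$ satisfy

$$\Pi_W\nu^k\to\nu\quad\Longrightarrow\quad\liminf_{k\to\infty}\langle\nu,\xi^k-y\rangle\ge0\quad\forall y\in D.\tag{16}$$

It suffices to take $y\in\operatorname{ri}D$ and to treat each block $j$ with $\nu_j\ne0$. Such a block has $\dim D_j\ge1$.

Suppose $\dim D_j=1$, and let $\Pi$ be the projection onto $\operatorname{par}D_j$. By (15), Lemma 1 applies to $C_j$ and the line containing $D_j$. It gives $\xi_j^k-\Pi(\xi_j^k-y_j)\in C_j$, and so $\langle\Pi\nu_j^k,\xi_j^k-y_j\rangle\ge0$, for $k\gg0$. Since $\Pi\nu_j^k$ is eventually a positive multiple of $\nu_j$, the required inequality follows.

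Suppose $\dim D_j=2$, so that $\nu_j^k\to\nu_j$. Let $a=\nu_j/\|\nu_j\|$, and let $b$ be a unit vector orthogonal to $a$. If the inequality fails, then along a subsequence $\xi_j^k-y_j=-\alpha_ka+\beta_kb$ with $\inf_k\alpha_k>0$. For $k\gg0$, $\nu_j^k$ is a positive multiple of $a+\epsilon_kb$, where $\epsilon_k\to0$. The normal inequality at $y_j$ gives $\epsilon_k\beta_k\ge\alpha_k$. After passing to a further subsequence and possibly replacing $b$ by $-b$, we have

$$\epsilon_k>0,\qquad\beta_k\to\infty,\qquad\alpha_k/\beta_k\to0.$$

Thus $b$ is a recession direction of $C_j$. This forces $\langle\nu_j^k,b\rangle\le0$, which contradicts $\epsilon_k>0$. So (16) holds.

Next, we claim that

$$\{\Pi_S\nu^k\}\text{ bounded}\quad\Longrightarrow\quad\{\Pi_W\nu^k\}\text{ bounded}.\tag{17}$$

Otherwise, after rescaling and passing to a subsequence, $\Pi_W\nu^k$ tends to a unit vector $\nu\in W$ orthogonal to $S$. By (15), $\langle\nu,\xi^k-z\rangle\to0$. This contradicts (16) at $y=z+\epsilon\nu$, which lies in $D$ for small $\epsilon>0$.

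(a) We first check that $\operatorname{dist}(\xi_j^k,D_j)\to0$ for each $j$. This is trivial if $\dim D_j=2$, and it follows from (15) if $\dim D_j=0$. If $\dim D_j=1$, then $\xi_j^k$ approaches the line containing $D_j$. Suppose its projection on that line passed an endpoint of $D_j$ by a fixed amount infinitely often. Convex combinations with that endpoint would then converge to a point of $C_j$ on the line and outside $D_j$. This is impossible for a face.

We may therefore replace $C$ by $D$, and $\xi^k$ by its projection onto $D$. Let $y^k$ be the projection of $\xi^k$ onto $G$, and consider those $k$ with $\xi^k\ne y^k$. Since $G=D\cap(z+S)$ and $z\in\operatorname{ri}D$, [13, Cor. 23.8.1] gives

$$\frac{\xi^k-y^k}{\|\xi^k-y^k\|}=\nu^k+\zeta^k,\qquad\nu^k\in N_D(y^k),\qquad\zeta^k\perp S.$$

As $W^\perp\subseteq S^\perp$, we may take $\nu^k\in W$. By (17), applied to the sequence $y^k$, the vectors $\nu^k$ are bounded, and hence so are the $\zeta^k$. By (15),

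$$\|\xi^k-y^k\|\le\langle\zeta^k,\xi^k-y^k\rangle\le\|\zeta^k\|\operatorname{dist}(\xi^k,z+S)\to0.$$

(b) By (17), every subsequence has a further subsequence along which $\Pi_W\nu^k$ converges to some $\nu$, and then $\nu-c\perp S$. For $y\in G$, (15) gives $\langle c-\nu,\xi^k-y\rangle\to0$. So (16) shows that $\liminf\langle c,\xi^k\rangle\ge\langle c,y\rangle$. The matching upper bound follows from (a). ∎

**Proof of Thm. 4.** Write the lift as $\xi\mapsto(x(\xi),u(\xi),t(\xi))$. Choose $\xi^k\in C\cap L_0$ that maps to $(x^k,u^k,\Phi(x^k,u^k))$. The affine sets

$$L=\{\xi\in L_0\mid u(\xi)=0\},\qquad L_k=\{\xi\in L_0\mid u(\xi)=u^k\}$$

are nonempty and parallel, and $\operatorname{dist}(\xi^k,L)\to0$.

By the subgradient inequality, $\xi^k$ minimizes $t(\xi)-\langle s^k,x(\xi)\rangle$ over $C\cap L_k$. Hence, for fixed $k$, the minimizer over $C$ of

$$t(\xi)-\langle s^k,x(\xi)\rangle+\tfrac12\|\xi-\xi^k\|^2+\lambda\operatorname{dist}(\xi,L_k)^2$$

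converges to $\xi^k$ as $\lambda\to\infty$. Choose $\lambda$ so that this minimizer $\tilde\xi^k$ is within $1/k$ of $\xi^k$.

The negative gradient of the displayed function at $\tilde\xi^k$ is a normal $\nu^k\in N_C(\tilde\xi^k)$. It satisfies $\Pi_{\operatorname{par}L}(\nu^k-c)\to0$, where $\langle c,\xi\rangle=-t(\xi)$. By Lemma 3(b), $t(\tilde\xi^k)\to v_{\rm P}$, and so $\Phi(x^k,u^k)\to v_{\rm P}$.

If $X\ne\emptyset$, apply Lemma 3(a) to $\xi^k$ and the affine set $\{\xi\in L\mid t(\xi)=v_{\rm P}\}$. This gives $\operatorname{dist}(x^k,X)\to0$. ∎

**Note 4:** Under the assumptions of Thm. 4, Lemma 3(a) shows that $p$ is lsc at $0$, which recovers [17, Thm. 1]. Now suppose that, in Thm. 2, the problem is feasible and $f$ and $g$ have planar lifts. Then $f(x^k)+g(r^k)\to v_{\rm P}$, whether or not an optimal solution exists. In Case (ii) of that proof, $(x^k,u^k,q^k)$ is stationary and Thm. 4 applies. In Case (i), the values tend to $-\infty$, and $v_{\rm P}=-\infty$ because otherwise $p$ would have an affine minorant. For these problems, the lower limit in B3 is thus a limit.

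**Note 5:** Thm. 4 is a constrained form of the good asymptotic behavior studied by Auslender and Crouzeix [4]. It does not extend to all LNC functions. The analytic convex function $\sqrt{1+x_1^2+x_2^2}-x_1$ has infimum $0$. Along $x^k=(k^2,k)$, its gradient tends to $0$ and its value tends to $1/2$.
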